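# The Complexity of Argumentation with Weakest-Link Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of grounded, complete and preferred reasoning in *ASPIC*⁺ under the two weakest-link orderings of Modgil and Prakken, for finite, explicitly listed theories whose priorities may be partial. Under the elitist ordering, such theories can simulate any Dung framework that is described by a Boolean circuit. Grounded reasoning, previously known to be NP-hard, is EXP-complete, and it remains so for theories that satisfy the closure and consistency postulates. For unrestricted theories, with conflict-freeness defined by defeat, credulous reasoning is NEXP-complete and sceptical preferred reasoning is coNEXP$^{\rm NP}$-complete. All three problems are PSPACE-complete for well-defined theories, and also under the democratic ordering, with or without that assumption. For each ordering, we then identify the forbidden suborders that separate the hereditary classes of priority orders with polynomial grounded reasoning from those on which it is PSPACE-hard. One consequence needs no complexity-theoretic assumption: no polynomial-time translation into abstract argumentation or normal logic programs preserves grounded conclusions under the elitist weakest-link ordering.

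## 1 Introduction

Structured argumentation builds arguments from premises and rules, uses preferences to decide which attacks succeed, and evaluates the result with Dung's semantics [5]. Modgil and Prakken's account of *ASPIC*⁺ [12] is a standard formulation of this process. It derives preferences over arguments from priorities over their fallible elements, by the *last-link* or the *weakest-link* principle, each with an *elitist* or a *democratic* comparison of sets. It also identifies a class of *well-defined* theories that satisfy the rationality postulates of Caminada and Amgoud [2].

Modgil and Prakken hold that preferences and defeasible rules should be primitives of the framework, and not be encoded by other means. Their reasons are conceptual. Two formal questions lie behind this position. Can these primitives be translated away? And what does it cost to reason with them?

For the last-link principle, the cost is that of abstract argumentation. Grounded reasoning is polynomial, and the other standard problems lie in NP, coNP or $\Pi_2^{\rm P}$ [9]. For the weakest-link principle, completeness for the second level of the polynomial hierarchy has been shown for stable semantics in the fragment studied in [11]. For grounded semantics, the strongest earlier result known to us is NP-hardness [9].

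We make three main contributions. The first is the classification below, in which every entry is a completeness result. Theories are finite and explicitly listed, and a theory is *rational* if all its complete extensions satisfy the closure and consistency postulates.

| Weakest-link ordering | Theories | Grounded | Credulous complete or preferred | Sceptical preferred |
|---|---|---|---|---|
| elitist | all | EXP | NEXP | coNEXP$^{\rm NP}$ |
| elitist | rational | EXP | EXP | EXP |
| elitist | well-defined | PSPACE | PSPACE | PSPACE |
| democratic | any of these three classes | PSPACE | PSPACE | PSPACE |

The number of arguments does not explain these bounds, since it can be infinite even without preferences. The reason is that the comparison of two arguments can test an equation between bit strings that they carry. An attack graph of exponential size can then be programmed through the priorities.

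The second contribution is a dichotomy for classes of priority orders closed under suborders. Either the usual upper bounds for abstract argumentation hold, or reasoning is PSPACE-hard already for well-defined theories. For each ordering, one family of forbidden suborders decides which case applies.

The third contribution concerns translation. Elitist weakest-link preferences cannot be compiled in polynomial time into any formalism with polynomial-time reasoning, if grounded conclusions are to be preserved. Even well-defined theories cannot be so compiled into a formalism within the polynomial hierarchy, unless that hierarchy equals PSPACE.

Section 2 reviews the framework and states the classification. Section 3 gives the upper bounds. Section 4 gives the constructions that attain them, and the dichotomy. Section 5 discusses translations and related work. Proofs are in the Appendix.

## 2 The ASPIC⁺ Framework

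We use the definitions of the revised arXiv version of [12], to which all numbered citations of that paper refer.

### 2.1 Arguments, Attacks and Defeats

**Definition 1 [Theories].** A *theory* $T$ lists:

- a finite language $\mathcal L$, with a set $\overline\varphi\subseteq\mathcal L$ for each formula $\varphi$;
- finite sets $\mathcal R_s$ of strict rules $\varphi_1,\dots,\varphi_k\to\varphi$ and $\mathcal R_d$ of defeasible rules $\varphi_1,\dots,\varphi_k\Rightarrow\varphi$, where $k\ge0$, with a name in $\mathcal L$ for each defeasible rule;
- disjoint sets $\mathcal K_n$ of axioms and $\mathcal K_p$ of ordinary premises;
- a preorder on $\mathcal K_p$ and a preorder on $\mathcal R_d$, both written $\le$, with strict part $<$.

If $\varphi\in\overline\psi$, then $\varphi$ is a *contradictory* of $\psi$ when also $\psi\in\overline\varphi$, and a *contrary* of $\psi$ otherwise. Every formula has a contradictory. A set of formulas is *consistent* if it has no members $\varphi,\psi$ with $\varphi\in\overline\psi$.

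Ordinary premises and defeasible rules are the two *sorts* of *fallible element*. We write $m$ for the number of fallible elements.

**Definition 2 [Arguments].** An *argument* $A$ is a finite derivation tree built with the rules from axioms and ordinary premises. Its conclusion is $\mathtt{Conc}(A)$, and its set of fallible elements is $\mathtt{Fal}(A)$. It is *basic* if it is an ordinary premise or its last rule is defeasible. In that case $\mathtt{top}(A)$ is that premise or rule.

**Definition 3 [Weakest-link orderings].** Let $\Gamma,\Gamma'$ be sets of elements of one sort. If $\Gamma$ is empty, then $\Gamma\lhd\Gamma'$ fails. If only $\Gamma'$ is empty, it holds. Otherwise it means:

- *elitist*: some $x\in\Gamma$ has $x<y$ for all $y\in\Gamma'$;
- *democratic*: every $x\in\Gamma$ has $x<y$ for some $y\in\Gamma'$.

We have $B\prec A$ if $B$'s ordinary premises are $\lhd$ those of $A$, and $B$'s defeasible rules are $\lhd$ those of $A$, with two exceptions. If neither argument has defeasible rules, only the premises are compared. Otherwise, if neither has ordinary premises, only the rules are compared.

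**Definition 4 [Attacks and defeats].** A formula $\varphi$ *attacks* a fallible element $e$ if $\varphi\in\overline\psi$, where $\psi$ is the premise $e$, the consequent of the rule $e$, or the name of the rule $e$. The last case is an *undercut*. The attack is *preference-independent* if it is an undercut or $\varphi$ is a contrary of $\psi$.

An argument $B$ *directly attacks* a basic argument $A$ if $\mathtt{Conc}(B)$ attacks $\mathtt{top}(A)$. It *directly defeats* $A$ if, in addition, the attack is preference-independent or $B\not\prec A$. It *attacks* (*defeats*) an argument if it directly attacks (defeats) one of its basic sub-arguments.

### 2.2 Extensions and Classes of Theories

For a set $S$ of arguments, let $N(S)$ be the set of arguments that no member of $S$ defeats. Dung's characteristic function is $F=N\circ N$.

The set $S$ is *conflict free* if $S\subseteq N(S)$. A conflict free set is *admissible* if $S\subseteq F(S)$, *complete* if $S=F(S)$, and *stable* if $S=N(S)$. The *preferred* extensions are the maximal complete ones, equivalently the maximal admissible sets, and every admissible set lies in one. The *grounded* extension is the least fixed point of $F$, and is the least complete extension [5].

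**Definition 5 [Rational theories].** A theory is *rational*, under a given ordering, if every complete extension is closed under sub-arguments and its set of conclusions is consistent and closed under strict rules.

Modgil and Prakken advocate a definition of conflict-freeness that excludes attacks as well as defeats. For rational theories the two definitions give the same admissible sets and extensions. Indeed, an unsuccessful attack inside a complete extension would, by sub-argument closure, make its conclusions inconsistent. For unrestricted theories we use the defeat definition above.

**Definition 6 [Well-defined theories].** A theory is *well-defined* if the closure of $\mathcal K_n$ under strict rules is consistent, no axiom or consequent of a strict rule has a contrary, and one of the following holds. Here $-\varphi$ ranges over the contradictories of $\varphi$.

- *Transposition*: from a strict rule $\varphi_1,\dots,\varphi_k\to\psi$ one obtains a strict rule by replacing any $\varphi_i$ with $-\psi$ and the consequent with $-\varphi_i$.
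- *Contraposition*: if $\psi$ is strictly derivable from $X$ and $\varphi\in X$, then $-\varphi$ is strictly derivable from $(X\setminus\{\varphi\})\cup\{-\psi\}$.

These are the conditions under which [12, Section 4] derives the postulates.

### 2.3 The Reasoning Problems

Given $T$ and $\varphi$, we ask whether there is an argument for $\varphi$ in:

- the grounded extension (**GR**), equivalently every complete extension;
- some complete, equivalently some preferred, extension (**CRED**);
- every preferred extension (**SCEP**);
- some stable extension (**CRED-ST**);
- every stable extension (**SCEP-ST**).

For a class of theories, an upper bound is an algorithm that is correct on the class. A lower bound is a polynomial-time many-one reduction whose outputs lie in the class. EXP is deterministic time $2^{\mathrm{poly}}$, and NEXP and coNEXP$^{\rm NP}$ are the corresponding analogues of NP and $\Pi_2^{\rm P}$.

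**Theorem 1 [Classification].**

1. Under the elitist weakest-link ordering, GR is EXP-complete, CRED and CRED-ST are NEXP-complete, SCEP-ST is coNEXP-complete, and SCEP is coNEXP$^{\rm NP}$-complete.
2. Under that ordering, GR, CRED and SCEP are EXP-complete for rational theories, and PSPACE-complete for well-defined theories.
3. Under the democratic weakest-link ordering, all five problems are PSPACE-complete. GR, CRED and SCEP remain so for rational theories and for well-defined theories.

The upper bounds are Propositions 3, 4 and 6. The lower bounds follow from Lemma 8 and Theorems 10–12.

## 3 Properties and Upper Bounds

### 3.1 Strengths and Targets

We first isolate the information on which defeat depends. Suppose that $A$ has a fallible element. A sort in which $A$ has no element is either skipped by Definition 3 or passes the comparison automatically. Hence

$$B\prec A\iff \Gamma_B\lhd\Gamma_A\ \text{ for every sort in which }\Gamma_A\ne\emptyset, \tag{1}$$

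where $\Gamma_A$ and $\Gamma_B$ are the two arguments' elements of that sort. For nonempty $\Gamma$, let $\mathtt{Low}(\Gamma)=\{x:\{x\}\lhd\Gamma\}$. The comparison in (1) then reads

$$\Gamma_B\cap\mathtt{Low}(\Gamma_A)\neq\emptyset\ \text{ (elitist)},\qquad \emptyset\ne\Gamma_B\subseteq\mathtt{Low}(\Gamma_A)\ \text{ (democratic)}. \tag{2}$$

**Definition 7 [Strengths and targets].** The *strength* of a set of fallible elements records, for each sort, either that the set has no element of that sort, or the set $\mathtt{Low}$ of those that it has. Let $\nu\le2^m$ be the number of strengths. A *target* is a pair of a fallible element and a strength. The target of a basic argument $A$ pairs $\mathtt{top}(A)$ with the strength of $\mathtt{Fal}(A)$.

The strength of a union is computed from the strengths of its parts. One intersects the sets $\mathtt{Low}$ in the elitist case and unites them in the democratic case.

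By (1) and (2), direct defeat of $A$ depends on $A$ only through its target. We use the same test to speak of direct defeat of any target. For a set $Y$ of targets and a set $S$ of arguments, let:

- $\mathtt{Arg}(Y)$ be the set of arguments all of whose basic sub-arguments have targets in $Y$;
- $Y_S$ be the set of targets that no member of $S$ directly defeats;
- $G(Y)=Y_{\mathtt{Arg}(Y)}$.

Then $G$ reverses inclusion, and

$$N(S)=\mathtt{Arg}(Y_S),\qquad N(\mathtt{Arg}(Y))=\mathtt{Arg}(G(Y)). \tag{3}$$

Every complete extension therefore has the form $\mathtt{Arg}(Y)$. In particular, it contains the axioms and is closed under sub-arguments and strict rules. So a theory is rational as soon as its complete extensions have consistent conclusions.

**Lemma 2.** Consider the tests $\tau\in G(Y)$, $\mathtt{Arg}(Y)\subseteq\mathtt{Arg}(Y')$ and $\varphi\in\mathtt{Conc}(\mathtt{Arg}(Y))$. Under either ordering, they can be decided:

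1. in time polynomial in $|T|\cdot\nu$, if $Y$ and $Y'$ are listed;
2. in space polynomial in $|T|$, if membership in $Y$ and $Y'$ can be decided in such space.

**Proposition 3.** Under either ordering, time polynomial in $|T|\cdot\nu$ suffices to decide:

1. GR, deterministically;
2. CRED, CRED-ST and the complement of SCEP-ST, nondeterministically;
3. SCEP, by universal guesses followed by existential guesses.

### 3.2 The Effect of Rationality and Well-Definedness

In general an extension may carry exponentially many independent bits. In a rational theory, a preferred extension is determined by the fallible elements that it uses. This removes the need for guessing.

**Proposition 4.** For rational theories, GR, CRED and SCEP are in EXP.

Well-definedness has a stronger effect. It makes the arguments that an admissible set defeats depend only on the set's conclusions.

**Proposition 5.** In a well-defined theory under the elitist weakest-link ordering, an admissible set defeats every argument that it attacks. Moreover, the grounded extension is $F^{m+1}(\emptyset)$.

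Each complete extension then has a short description from which its members can be recognised in polynomial space. The democratic ordering gives such descriptions in every theory, because a single undominated element is enough to make an attack succeed.

**Proposition 6.** All five problems are in PSPACE for well-defined theories under the elitist weakest-link ordering, and for all theories under the democratic weakest-link ordering.

## 4 Instantiations That Attain the Bounds

The theories constructed in this section have no ordinary premises. Their languages consist of literals, with $p$ and $\neg p$ contradictories and no other conflicts. Rule names are fresh atoms unless stated otherwise. In a propositional clause, we write $(i,b)$ for the literal that says $z_i=b$.

### 4.1 Simulating Succinct Frameworks

Sections 4.1 and 4.2 use the elitist ordering. The basic device is an attacker that evaluates a clause.

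**Example 7.** Take axioms $p_0,t_0,t_1$ and rules $r_{i,b}:p_{i-1},t_b\Rightarrow p_i$ for $i=1,2$ and $b=0,1$. There are four arguments $P_z$ for $p_2$, one for each string $z\in\{0,1\}^2$.

Add the rules $e:\ \Rightarrow f$ and $e':\ \Rightarrow f'$, and the strict rule $f,f'\to\neg p_2$. Put $e$ below every $r_{i,b}$ except $r_{1,0}$, and $e'$ below every $r_{i,b}$ except $r_{2,1}$. The argument for $\neg p_2$ is weaker than $P_z$ exactly when $z_1=1$ or $z_2=0$. It attacks all four arguments, but defeats only $P_{01}$, which falsifies that clause.

**Definition 8 [Succinct frameworks].** A *succinct framework* $H$ is a Dung framework on $\{0,1\}^n$, with $n\geq1$, given by a Boolean circuit that decides whether $x$ attacks $y$.

**Lemma 8.** For a succinct framework and a node $o$:

1. membership of $o$ in the grounded extension is EXP-hard, even for acyclic frameworks;
2. membership in some complete extension, or in some stable extension, is NEXP-hard;
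3. membership in every stable extension is coNEXP-hard;
4. membership in every preferred extension is coNEXP$^{\rm NP}$-hard.

To simulate an edge from $x$ to $y$, an argument will spell out $x$, then $y$, then a certificate for the edge. Attackers like that of Example 7 remove false certificates. The rules that spell $y$ are ranked so that the argument defeats just the arguments that begin by spelling $y$.

Transitivity creates an obstacle. The elitist comparison cannot see a rule that lies above another rule of the same argument. We therefore use several layers of rules, and let each layer attack the next.

**Definition 9 [Layered theories].** Let $d\ge2$, $M>2n$ and $o\in\{0,1\}^n$. For each $h\in\mathbb Z_d$, let $\psi_h$ be a set of nonempty clauses over $z_1,\dots,z_M$. Write $z\in\{0,1\}^M$ as $xyw$, with $|x|=|y|=n$.

The *layered theory* has axioms $t,t_0,t_1$. Each layer $h$ has two *base formulas* $p_0^h$ and $g^h$, both equal to $t$ for now. For $1\le i\le M$ and $b\in\{0,1\}$, the layer has:

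- *bit rules* $r^h_{i,b}:\ p^h_{i-1},t_b\Rightarrow p^h_i$;
- *probes* $e^h_{i,b}:\ g^h\Rightarrow f^h_{i,b}$;
- for each clause $\kappa\in\psi_h$, a strict *filter rule* with antecedents $f^h_{i,b}$ for $(i,b)\in\kappa$, and consequent $\neg p^h_M$;
- the strict rule $p^h_M\to\neg p^{h+1}_n$.

There is also a rule $p^0_n\Rightarrow\mathit{goal}$, with filter rules $f^0_{i,o_i}\to\neg\mathit{goal}$ for $i\le n$. Defeasible rules other than bit rules and probes are *neutral*. The priority order is generated by:

- (a) $r^h_{n+i,b}<r^{h+1}_{j,b'}$ for $1\le i,j\le n$ and $(j,b')\ne(i,b)$;
- (b) $e^h_{i,b}<r^h_{j,b'}$ for $1\le i,j\le M$ and $(j,b')\ne(i,1-b)$;
- (c) every bit rule and probe is below every neutral rule.

Apart from axioms and arguments that end in a probe, this theory has the following arguments:

- $P^h_s$, which uses the bit rules $r^h_{i,s_i}$ of a nonempty string $s$ of length at most $M$;
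- $Q^h_z=[P^h_z\to\neg p^{h+1}_n]$, for $|z|=M$;
- $J_x=[P^0_x\Rightarrow\mathit{goal}]$, for $|x|=n$;
- one *filter* for each filter rule.

**Lemma 9.** The direct defeats of a layered theory are exactly these.

1. $Q^h_{xyw}$ directly defeats $P^{h+1}_y$.
2. The filter for $\kappa\in\psi_h$ directly defeats each $P^h_z$ such that $|z|=M$ and $z$ falsifies $\kappa$.
3. The $i$th filter for $\mathit{goal}$ directly defeats each $J_x$ with $x_i\ne o_i$.

With three layers, the first can implement the edges of $H$, while the other two copy the result back.

**Theorem 10 [Simulation].** From a succinct framework $H$ and a node $o$, one can construct in polynomial time a theory with the following property under the elitist weakest-link ordering. Its complete extensions, ordered by inclusion, are isomorphic to those of $H$. Stable extensions correspond to stable extensions, and an extension concludes $\mathit{goal}$ iff its counterpart contains $o$.

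### 4.2 Simulation within the Rationality Postulates

The theory just constructed may accept arguments for both $p^h_M$ and $\neg p^h_M$. One might suspect that the complexity comes from this inconsistency. For grounded reasoning, it does not.

Take two layers, both implementing the edges of $H$. Add a neutral rule $r_u:\ \Rightarrow u$ whose name is $\neg u$. The argument $U$ for $u$ undercuts itself and will remain undecided. Change two base formulas by setting

$$p^1_0=u,\qquad g^0=u.$$

An argument that contains $U$ can no longer be accepted. It can still prevent the acceptance of other arguments, until it is itself defeated. This is enough to carry out the computation.

**Theorem 11 [Rational simulation].** From an acyclic succinct framework $H$ and a node $o$, one can construct in polynomial time a theory that, under the elitist weakest-link ordering, is rational and has exactly one complete extension. This extension concludes $\mathit{goal}$ iff $o$ is in the grounded extension of $H$.

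### 4.3 Well-Defined Theories

Proposition 5 rules out long chains of reinstatement in well-defined elitist theories. We instead place the computation inside a single argument, which encodes a winning strategy for a quantified Boolean formula. The construction serves both orderings, each with its own priority order.

**Definition 10 [Obstructions].** The order $O_k$ has elements $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$. Its only strict comparisons are:

- for the elitist ordering, $\alpha_i<\beta_j$ whenever $i\ne j$;
- for the democratic ordering, $\alpha_i<\beta_i$ for each $i$.

The first is the *standard example* of order theory. The second consists of $k$ disjoint two-element chains.

**Definition 11 [The theory of a quantified formula].** Let
$$\Psi=\forall z_1\exists z_2\cdots\forall z_{2n-1}\exists z_{2n}\,\psi,$$
where $\psi$ is a set of nonempty clauses. The theory $T_\Psi$ has an empty knowledge base.

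A *step* from an atom $p$ to an atom $p'$ has a set of options. Each option has a fresh atom $a$ and two rules, $p\Rightarrow a$ and $a\Rightarrow p'$. For $1\le k\le n$ and $c\in\{0,1\}$, *block* $(k,c)$ is a chain of steps from $s_{k+1}$ to $q_{k,c}$, through fresh atoms. It consists of the following steps, in order.

- For each $i\le2k$, a *bit step* with options $b=0,1$. The atom of option $b$ is $a^{k,c}_{i,b}$, and the rule concluding it is the *bit rule* $r^{k,c}_{i,b}$. The two bit rules of a step are *twins*.
- A *clause step* for the unit clause $\{(2k-1,c)\}$ and, if $k=n$, one for each clause of $\psi$. Its options are the literals of the clause.

The *main rules* are the rules of the blocks, the rule $\Rightarrow s_{n+1}$, and the rules $q_{k,0},q_{k,1}\Rightarrow s_k$. The *guards* are the following pairs of an atom and a bit rule:

- $(a^{k,c}_{i,b},\,r^{k+1,c'}_{i,b})$, for $k<n$, $i\le 2k$ and $b,c,c'\in\{0,1\}$;
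- $(a,\,r^{k,c}_{i,b})$, whenever $a$ is the atom of an option $(i,b)$ in a clause step of block $(k,c)$.

Finally, add the rule $r_u:\ \Rightarrow u$ with name $\neg u$, and a rule $e_r:u\Rightarrow f_r$ for each bit rule $r$. For each guard $(a,r)$, add the strict rules
$$u,f_r\to\neg a,\qquad a,f_r\to\neg u,\qquad u,a\to\neg f_r,$$
with their antecedents in both orders.

The defeasible rules are ranked by placing them in an obstruction whose indices are the bit rules and an extra index $0$. Rules in the same place are equivalent. We write $\bar r$ for the twin of $r$.

| | bit rule $r$ | other main rules | $e_r$ | $r_u$ |
|---|---|---|---|---|
| elitist | $\beta_r$ | $\beta_0$ | $\alpha_{\bar r}$ | $\beta_0$ |
| democratic | $\beta_r$ | $\beta_0$ | $\alpha_r$ | $\alpha_0$ |

In both cases, a guard $(a,r)$ causes the defeat of every argument for $a$ that does not use $r$.

**Theorem 12 [Hardness for well-defined theories].** Under either weakest-link ordering, $T_\Psi$ is well-defined and rational, and has exactly one complete extension. This extension concludes $s_1$ iff $\Psi$ is true. Hence GR, CRED and SCEP are PSPACE-hard for such theories. For unrestricted theories, CRED-ST and SCEP-ST are PSPACE-hard too.

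### 4.4 The Tractable Priority Orders

The orders of Definition 10 are the only source of this complexity. A class $\mathcal P$ of finite partial orders is *hereditary* if it is closed under isomorphism and induced suborders. A theory is *over* $\mathcal P$ if both its preorders lie in $\mathcal P$ once equivalent elements are identified.

**Theorem 13 [Dichotomy].** Fix a weakest-link ordering and a hereditary class $\mathcal P$.

1. Suppose that $\mathcal P$ omits some $O_k$. For all theories over $\mathcal P$, GR is in P, CRED and CRED-ST are in NP, SCEP-ST is in coNP, and SCEP is in $\Pi_2^{\rm P}$.
2. Otherwise, GR, CRED and SCEP are PSPACE-complete for the well-defined theories over $\mathcal P$.

The first case covers total preorders and, more generally, priority orders of bounded width.

## 5 A Discussion of Related Work

### 5.1 Translating Preferences Away

The time hierarchy theorems give ${\rm P}\ne{\rm EXP}$ and ${\rm NP}\ne{\rm NEXP}$. Theorem 1 thus has the following consequence.

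**Corollary 14.**

1. Under the elitist weakest-link ordering, GR has no polynomial-time reduction to a problem in P, even for rational theories. For unrestricted theories, CRED has no polynomial-time many-one reduction to a problem in NP.
2. Under either weakest-link ordering, and even for well-defined theories, none of GR, CRED and SCEP reduces in polynomial time to a problem in the polynomial hierarchy, unless that hierarchy equals PSPACE.

The statement about GR in part 1 excludes translations into explicitly listed Dung frameworks, flat rule-based assumption-based frameworks and last-link *ASPIC*⁺, all under grounded semantics. It also excludes propositional normal logic programs under the well-founded semantics. A translation may introduce any auxiliary vocabulary, including applicability predicates.

The corollary also bears on the defence of defeasible rules in [12, Section 6.1]. Without such rules, the only basic arguments are the ordinary premises. The algorithm of Lemma 2(1) then needs only their $m$ targets and need not record strengths, so GR is polynomial. Thus, under the elitist weakest-link ordering, defeasible rules cannot be replaced in polynomial time by prioritised premises and strict rules.

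Heyninck, Pardo and Straßer [8] translate priorities out of assumption-based argumentation by indexing formulas with priority values. Our strengths play a similar role. Their attacks are directed at single assumptions, so their translations are compatible with Corollary 14.

### 5.2 Earlier Complexity Results and Techniques

The closest work is by Lehtonen, Wallner and Järvisalo [10, 11], and by the same authors with Odekerken [9]. They represent extensions by sets of defeasible elements: without preferences [10], for weakest-link stable semantics [11], and for the last-link principle [9]. Section 3.1 refines this idea by pairing each element with a strength.

Our bounds for stable semantics concern unrestricted theories, in which a stable extension need not be determined by its fallible elements. They do not conflict with the second-level results of [11], which rest on such a representation. That admissibility-based reasoning can be harder than stable reasoning was shown, for assumption-based argumentation and within the polynomial hierarchy, by Dimopoulos, Nebel and Toni [4].

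Three other ingredients have earlier sources.

- Lemma 8 applies the method of succinct representations [14, 7] to familiar reductions for Dung frameworks, in particular that of Dunne and Bench-Capon [6].
- Proposition 5 uses the reversal of a failed attack from [12, Proposition 8 and Lemma 36].
- The counting argument for Theorem 13(1) is of the kind used to bound the size of concept lattices [1].

The new constructions are the simulations by priorities in Theorems 10–12.

## 6 Conclusions

The last-link and weakest-link principles are often presented as two settings of one parameter. With partial priorities, they give formalisms of very different power. Grounded reasoning is polynomial under the first. Under the elitist form of the second it is provably intractable, even when the closure and consistency postulates hold. Well-definedness, introduced to secure those postulates, also has a computational role: it brings grounded, credulous and sceptical preferred reasoning down to PSPACE, where they are complete.

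The results have three limits. They concern explicitly listed rules, and so do not classify theories whose strict rules are generated by classical logic. The lower bounds need priority orders of unbounded width, as Theorem 13 shows. Finally, Theorems 11 and 12 use a self-undercutting rule, and we have not classified rational or well-defined theories in which self-defeat is forbidden.

## 7 Appendix

### 7.1 Proofs for Section 3.1

**Proof of Lemma 2.** An argument belongs to $\mathtt{Arg}(Y)$ iff its immediate sub-arguments do and, if it is basic, its own target is in $Y$. Also, $\mathtt{Arg}(Y)\subseteq\mathtt{Arg}(Y')$ iff every basic member of $\mathtt{Arg}(Y)$ has its target in $Y'$.

1) The strengths can be listed by starting from that of $\emptyset$ and adding one element at a time. Fix a target $\tau$. The *state* of an argument $B$ consists of its conclusion, the strength of $\mathtt{Fal}(B)$, and at most four bits. For each sort in which $\tau$ records a set $\mathtt{Low}$, these bits say whether $B$ has an element of that sort inside the set, and whether it has one outside. By (1) and (2), the state determines whether $B$ directly defeats $\tau$.

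There are at most $16|\mathcal L|\nu$ states. The state of an argument is determined by its last rule and the states of its immediate sub-arguments. Strengths and bits combine associatively, so the antecedents of a rule can be processed one at a time.

We therefore obtain the states of the members of $\mathtt{Arg}(Y)$ by forward closure. An ordinary premise or an application of a defeasible rule is admitted only if the resulting target is in $Y$. This takes time polynomial in $|T|\cdot\nu$. It also lists the targets of the basic members of $\mathtt{Arg}(Y)$, and so answers all three tests.

2) Each test, or its negation, asks for a member of $\mathtt{Arg}(Y)$ that satisfies a condition on its conclusion, its last rule or premise, and its set of fallible elements. Take a witness with the fewest nodes.

Suppose that a non-root node and one of its proper descendants have the same conclusion and the same set $\mathtt{Fal}$. Replace the first subtree by the second. Every remaining node keeps its conclusion, last rule and set $\mathtt{Fal}$, so we obtain a smaller witness. Hence no such pair exists.

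Along a branch the sets $\mathtt{Fal}$ form a chain, and so take at most $m+1$ values. Each branch therefore has at most $(m+1)|\mathcal L|+1$ nodes. A nondeterministic machine can generate and check the witness depth first. It stores only the current branch and, at each of its nodes, the union of the sets $\mathtt{Fal}$ of the completed children. Savitch's theorem gives the result. ∎

**Proof of Proposition 3.** There are $m\nu$ targets. Iterate the monotone map $G^2$ from $\emptyset$ until it reaches a fixed point $Y$. By (3), $\mathtt{Arg}(Y)$ is a fixed point of $F$, obtained by iterating $F$ from $\mathtt{Arg}(\emptyset)$. Members of $\mathtt{Arg}(\emptyset)$ have no defeaters, so they lie in every fixed point. Hence $\mathtt{Arg}(Y)$ is the grounded extension.

Every complete extension is some $\mathtt{Arg}(Y)$. By (3), this set is complete iff
$$\mathtt{Arg}(Y)=\mathtt{Arg}(G^2(Y))\quad\text{and}\quad\mathtt{Arg}(Y)\subseteq\mathtt{Arg}(G(Y)). \tag{4}$$
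It is stable iff $\mathtt{Arg}(Y)=\mathtt{Arg}(G(Y))$. Part 2 follows by guessing $Y$ and applying Lemma 2(1).

Finally, SCEP holds iff, for every complete $\mathtt{Arg}(Y)$ with no argument for $\varphi$, there is a strictly larger complete $\mathtt{Arg}(Y')$. ∎

### 7.2 Proofs for Section 3.2

For a set $D$ of fallible elements, let $Y^D$ be the set of targets whose first component is in $D$. Then $W_D=\mathtt{Arg}(Y^D)$ is the set of arguments $A$ with $\mathtt{Fal}(A)\subseteq D$.

**Proof of Proposition 4.** GR is covered by Proposition 3. For each $D$, iterate $Y\mapsto Y^D\cap G^2(Y)$ from $Y^D$. The sequence decreases, and reaches a fixed point $Y$ in exponential time. Put $E_D=\mathtt{Arg}(Y)$.

Since $\mathtt{Arg}$ preserves intersections, $E_D=W_D\cap F(E_D)$. By induction along the iteration, $E_D$ contains every $S\subseteq W_D$ with $S\subseteq F(S)$.

Let $E$ be preferred, and let $D$ be the set of fallible elements that it uses. Then $E\subseteq E_D\subseteq W_D$. Also $\mathtt{Conc}(W_D)\subseteq\mathtt{Conc}(E)$, by induction on arguments: $E$ contains the axioms, sub-argument closure covers basic arguments, and strict closure covers the rest.

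An attack within $W_D$ would thus be an attack by a conclusion of $E$ on an element used in $E$. This is impossible in a rational theory. So $E_D$ is conflict free and hence admissible, and maximality gives $E=E_D$.

The preferred extensions are therefore the maximal complete sets among the at most $2^m$ sets $E_D$. By Lemma 2(1), they can be listed and queried in exponential time. ∎

**Proof of Proposition 5.** Let $S$ be admissible, and let $B\in S$ directly attack a basic argument $A$. It suffices to show that $S$ defeats $A$. We may assume that $B$ does not directly defeat $A$. Then their conclusions are contradictories, and $B\prec A$.

Take a sort in which $A$ has elements. By (1), $B$ has an element below all of them. Choose an element $x$ that is minimal in $\mathtt{Fal}(B)$ and is at or below that element. No element of $\mathtt{Fal}(A)\cup\mathtt{Fal}(B)$ is strictly below $x$. Choose an occurrence $B'$ of a basic sub-argument of $B$ that contains $x$ and has only strict rules above it.

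We construct an argument $C$ for a contradictory of $\mathtt{Conc}(B')$, by applying only strict rules to $A$ and to sub-arguments of $B$.

- Under transposition, let $B=B_0,B_1,\dots,B_k=B'$ be the path to $B'$, and put $C_0=A$. Suppose that $C_i$ concludes a contradictory of $\mathtt{Conc}(B_i)$. Apply the transposed last rule of $B_i$ to $C_i$ and the siblings of $B_{i+1}$. This gives $C_{i+1}$, which concludes a contradictory of $\mathtt{Conc}(B_{i+1})$. Take $C=C_k$.
- Under contraposition, cut $B$ at its uppermost basic sub-arguments. What remains is a strict derivation of $\mathtt{Conc}(B)$ from their conclusions and from axioms of $B$. Contrapose it at $\mathtt{Conc}(B')$, using $\mathtt{Conc}(A)$. Then attach $A$ and the relevant sub-arguments of $B$ at the leaves.

No element of $C$ is strictly below $x\in\mathtt{Fal}(B')$. By (1), $C\not\prec B'$, so $C$ defeats $B$. Some member of $S$ therefore directly defeats a basic sub-argument of $C$. This is a sub-argument of $A$ or of $B$. The latter is impossible because $S$ is conflict free. So $S$ defeats $A$.

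It follows that
$$N(S)=W_{D(S)} \tag{5}$$
for admissible $S$, where $D(S)$ is the set of fallible elements that $\mathtt{Conc}(S)$ does not attack.

The sets $S_i=F^i(\emptyset)$ are admissible and increase, so the sets $D(S_i)$ decrease. Hence $D(S_i)=D(S_{i+1})$ for some $i\le m$. By (5), $S_{i+1}=S_{i+2}$, and this set is the grounded extension. ∎

**Proof of Proposition 6.** It suffices to give a family of target sets, indexed by strings of polynomial length, with two properties. Membership must be decidable in polynomial space from the index. And each complete extension must be $\mathtt{Arg}(Y)$ for some $Y$ in the family.

Given such a family, we run through the indices. Lemma 2(2), nested a constant number of times, tests (4), stability and conclusions. A second loop over indices tests maximality. GR is decided by checking all complete extensions.

In a well-defined elitist theory, (5) gives $E=N(W_{D(E)})=\mathtt{Arg}(G(Y^{D(E)}))$ for every complete $E$. So we use the sets $G(Y^D)$, indexed by $D$. Lemma 2(2) decides membership.

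For the democratic ordering, define the *summary* of a set $S$ of arguments. For each $B\in S$, it contains the pairs $(\mathtt{Conc}(B),x)$ with $x\in\mathtt{Fal}(B)$, and the pairs $(\mathtt{Conc}(B),\sigma)$ where $\sigma$ is a sort in which $B$ has no element. Each $B$ contributes at least one pair.

By (1) and (2), a preference-dependent attack by $B$ on a target succeeds iff, in some sort for which the target records a set $\mathtt{Low}$, $B$ has no element or has an element outside that set. So every direct defeat is witnessed by a single pair, and membership in $Y_S$ is decidable in polynomial time from the summary of $S$. Every complete extension satisfies $E=\mathtt{Arg}(Y_{N(E)})$. We can therefore index the family by the sets of such pairs. ∎

### 7.3 Proofs for Sections 4.1 and 4.2

We use the labelling description of complete extensions [3]. They correspond bijectively to the maps $\ell$ from nodes to $\{0,\frac12,1\}$ that satisfy
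$$\ell(y)=1-\max\{\ell(x):x\text{ attacks }y\},\qquad\max\emptyset=0.$$
The extension is $\ell^{-1}(1)$. It is stable iff $\frac12$ does not occur. One extension is contained in another iff the second labelling retains all the values $0$ and $1$ of the first.

**Proof of Lemma 8.** Languages in EXP, NEXP, coNEXP and coNEXP$^{\rm NP}$ are defined by deterministic exponential-time predicates under the quantifier prefixes none, $\exists X$, $\forall X$ and $\forall X\exists Z$, respectively. Here $X$ and $Z$ range over bit strings of exponential length. For a given instance, the computation tableau is an exponential-size circuit of NOR gates whose inputs are the quantified bits. A small circuit that decides its wiring can be built in polynomial time. These facts are standard [13, Chapter 20; 7].

Represent each input bit by two mutually attacking nodes $v,\bar v$. Represent each gate by a node attacked by its inputs, so that a gate without inputs is the constant $1$. Let $o$ be the output gate, and pad the node set with isolated nodes.

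The complete labellings correspond to arbitrary assignments of $0,\frac12,1$ to the input bits. Replacing input values $\frac12$ by Boolean values preserves all Boolean gate values. So $o$ is in some complete extension iff it is in some stable one, iff the circuit is satisfiable. It is in all stable extensions iff the circuit accepts every input. With no input bits, the framework is acyclic and evaluates the circuit. This proves 1–3.

For 4, add a node $\bot$ that is attacked by $o$ and by itself, and that attacks $v$ and $\bar v$ for each bit of $Z$. If $\ell(o)=1$, then $\ell(\bot)=0$ and the new node imposes no constraint. If $\ell(o)\ne1$, then $\ell(\bot)=\frac12$, which forces every $Z$-node to have value $\frac12$.

Suppose that every $X$ has an accepting $Z$. A complete labelling with $\ell(o)\ne1$ can then be properly extended, by making $X$ Boolean and choosing such a $Z$. So every preferred extension contains $o$.

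Suppose instead that some $X$ has no accepting $Z$. Take this $X$, with all bits of $Z$ equal to $\frac12$. This gives a complete labelling, and no preferred extension above it contains $o$. ∎

**Proof of Lemma 9.** Every generating comparison goes upwards in the sequence: probes, bit rules with index above $n$, bit rules with index at most $n$, neutral rules. So the order is acyclic. Transitivity adds only comparisons from probes of layer $h$ to bit rules of layer $h+1$. Since $d\ge2$, (b) lists all comparisons between probes and bit rules of one layer. Also, (a) lists all comparisons between bit rules.

No defeasible rule has a negative consequent or name, so only the arguments $Q^h_z$ and the filters attack anything. All their attacks are preference-dependent. By (c), adding neutral rules to an attacker or to an attacked argument changes none of the following comparisons.

The argument $Q^h_{xyw}$ directly attacks the arguments $P^{h+1}_{y'}$ with $|y'|=n$. Its only rules that lie below any bit rule are the $r^h_{n+i,y_i}$. By (a), such a rule lies below all rules of $P^{h+1}_{y'}$ iff $y_i\ne y'_i$. So the attack succeeds iff $y=y'$.

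By (b), if $|s|\ge i$, then $e^h_{i,b}$ lies below all rules of $P^h_s$ iff $s_i=b$. Hence the filter for $\kappa$ is weaker than $P^h_z$ iff $z$ satisfies $\kappa$. Likewise, the $i$th filter for $\mathit{goal}$ is weaker than $J_x$ iff $x_i=o_i$. ∎

The next two proofs use the following terms. An argument has *address* $(h,x)$ if $|x|=n$ and $P^h_x$ is one of its sub-arguments. It has at most one address. It is *spoilt* if a filter defeats it. By Lemma 9, the spoilt arguments are the $P^h_z$ and $Q^h_z$ with $|z|=M$ and $z$ falsifying $\psi_h$, and the $J_x$ with $x\ne o$. An unspoilt argument with address $(h,x)$ has the same defeaters as $P^h_x$, which is itself unspoilt.

By introducing a variable for each gate of the circuit for $H$, we obtain in polynomial time a clause set $\psi$ such that $x$ attacks $y$ in $H$ iff some $xyw$ satisfies $\psi$.

**Proof of Theorem 10.** Take $d=3$ and $\psi_0=\psi$, and let $\psi_1$ and $\psi_2$ express $x=y$. Let $H'$ be the framework on $\mathbb Z_3\times\{0,1\}^n$ in which $(h,x)$ attacks $(h+1,y)$ iff some $xyw$ satisfies $\psi_h$.

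For a set $S$ of nodes of $H'$, let $E(S)$ consist of all arguments without an address, and all unspoilt arguments with address in $S$. This map preserves and reflects inclusion. Arguments without an address, which include the filters, have no defeaters. Lemma 9 therefore gives
$$N(E(S))=E(N_{H'}(S)). \tag{6}$$

Let $E=N(N(E))$ be a complete extension of the theory. It contains all arguments without an address. It contains no spoilt argument, since $N(E)$ contains the filters. It treats unspoilt arguments with the same address alike, since they have the same defeaters. So $E=E(S)$ for some $S$.

By (6), $S\mapsto E(S)$ is then an isomorphism between the complete extensions of $H'$ and those of the theory, and it matches stable extensions. Moreover, $E(S)$ concludes $\mathit{goal}$ iff it contains $J_o$, iff $(0,o)\in S$.

The labelling equations of $H'$ are
$$\ell(1,y)=1-\max\{\ell(0,x):x\text{ attacks }y\text{ in }H\},$$
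$$\ell(2,y)=1-\ell(1,y),\qquad \ell(0,y)=1-\ell(2,y).$$
Thus $\ell(0,y)=\ell(1,y)$, and restriction to layer $0$ is a bijection onto the complete labellings of $H$. It preserves and reflects both stability and inclusion of extensions. ∎

**Proof of Theorem 11.** Take $d=2$ and $\psi_0=\psi_1=\psi$, with the changes of Section 4.2. Since $r_u$ is neutral, the comparisons in Lemma 9 are unchanged. The only new direct defeat is that of $U$ by itself. The arguments that contain $U$ are $U$, all $P^1_s$ and $Q^1_z$, and all arguments that use a probe of layer $0$.

Let $E$ be complete. It omits $U$, and so omits every argument containing $U$. Its conclusions therefore lie among the axioms and the formulas
$$p^0_i,\quad\mathit{goal},\quad f^1_{i,b},\quad\neg p^1_n,\quad\neg p^1_M.$$
These are consistent, so the theory is rational.

Put $S=\{x\in\{0,1\}^n:P^0_x\in E\}$. A filter that uses probes of layer $0$ has $U$ as its only defeater, so $E$ does not defeat it. Hence no spoilt argument with address $(0,x)$ is in $E$. An unspoilt one is in $E$ iff $x\in S$. The filters of layer $1$ have no defeaters, so $E$ contains them and defeats every spoilt $Q^1_z$.

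An unspoilt $Q^1_{xyw}$ is defeated only by $U$ and by the arguments $Q^0_{x'xw'}$. So $E$ defeats it iff some $x'\in S$ attacks $x$ in $H$. Now $P^0_y\in E$ iff $E$ defeats every $Q^1_{xyw}$. It follows that $y\in S$ iff every attacker of $y$ in $H$ is attacked by $S$.

Thus $S$ is a fixed point of the characteristic function of $H$. As $H$ is finite and acyclic, induction along a topological order shows that there is only one such fixed point, the grounded extension.

The set $S$ determines $E$, because every argument without an address that avoids $U$ is undefeated. Finally, $E$ concludes $\mathit{goal}$ iff $J_o\in E$, iff $o\in S$. ∎

### 7.4 Proofs for Sections 4.3 and 4.4

**Proof of Theorem 12.** The theory is constructed in polynomial time. It has no contraries, the strict closure of its empty set of axioms is empty, and it is closed under transposition. So it is well-defined.

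Call an argument *clean* if it uses only main rules. Every other argument contains $U=[\,\Rightarrow u]$, because each $e_r$ and each strict rule has an antecedent $u$ or $f_r$. Since $U$ defeats itself, a complete extension $E$ contains only clean arguments. These have positive conclusions other than $u$, and attack nothing. Hence $E=F(E)=F(\emptyset)$ is the set of undefeated arguments. It is unique and has consistent conclusions.

All arguments for atoms that occur in main rules are clean. The only attackers of clean arguments are the arguments $K_{a,r}$ that end in $u,f_r\to\neg a$, where $(a,r)$ is a guard. The defeasible rules of $K_{a,r}$ are $r_u$ and $e_r$.

Let $A$ be an argument for $a$. It passes exactly once through the bit step of $r$. For a guard of the first kind, this is because $A$ has exactly one occurrence of $s_{k+1}$. For a guard of the second kind, the step precedes $a$ in the same block. So $A$ contains exactly one of $r$ and $\bar r$.

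- Under the elitist ordering, $r_u$ is below no rule, and $e_r$ is below all rules of $A$ iff $A$ omits $\bar r$.
- Under the democratic ordering, $r_u$ is below the rule $\Rightarrow s_{n+1}$ of $A$, and $e_r$ is below some rule of $A$ iff $A$ contains $r$.

In both cases, $K_{a,r}\prec A$ iff $A$ contains $r$. A clean argument is therefore undefeated iff, for every guard $(a,r)$, all its sub-arguments for $a$ contain $r$.

An argument for $s_1$ has the shape of a complete binary tree of depth $n$. A node at depth $k\geq1$ is a passage through block $(k,c)$, where $c$ says which child it is. This passage selects an assignment to $z_1,\dots,z_{2k}$ and a literal at each clause step. Different nodes make their selections independently.

The guards require exactly that each assignment extends that of its parent, and satisfies the literals selected at its own node. The latter means that $z_{2k-1}=c$ and, at depth $n$, that a true literal has been selected from each clause of $\psi$. Such a tree exists iff the existential player has a winning strategy for $\Psi$. Deciding this is PSPACE-hard [13].

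For stable semantics, give $r_u$ a fresh name and keep only the strict rules with consequents $\neg a$. The arguments $K_{a,r}$ are now undefeated, and they are the only attackers. The undefeated arguments therefore form the unique stable extension. As before, it concludes $s_1$ iff $\Psi$ is true. ∎

**Proof of Theorem 13.** 1) Since $O_k$ is an induced suborder of $O_{k+1}$, we may assume $k\ge2$. Let $\Gamma$ be a nonempty set of elements of one sort. Choose a minimal nonempty subset $\{\beta_1,\dots,\beta_j\}$ with the same set $\mathtt{Low}$. We show that $j<k$.

Suppose $j\ge k$. Removing any $\beta_i$ changes $\mathtt{Low}$, so let $\alpha_i$ witness the change. In the elitist case, $\alpha_i<\beta_l$ iff $i\ne l$. In the democratic case, $\alpha_i<\beta_l$ iff $i=l$.

In both patterns, the sets of $\beta$'s strictly above two different $\alpha$'s are incomparable under inclusion. By transitivity, the $\alpha$'s are pairwise incomparable. Symmetrically, so are the $\beta$'s. No $\beta_l\le\alpha_i$ can hold, since $\alpha_i$ is strictly below some $\beta$, which would then be strictly above $\beta_l$.

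These $2j$ elements are thus pairwise inequivalent and induce $O_j$. This puts $O_k$ in $\mathcal P$, a contradiction.

Each sort therefore contributes at most $(m+1)^k$ possibilities to a strength, and $\nu\le(m+1)^{2k}$. Proposition 3 gives the stated bounds.

2) After equivalent rules are identified, the priority order of $T_\Psi$ is an induced suborder of some $O_k$. So $T_\Psi$ is over $\mathcal P$. Theorem 12 gives hardness, and Proposition 6 gives membership. ∎
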